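# Stability and Memory Limits of Rate-Constrained Sensor Scheduling over an Unknown Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports on a linear process with spectral radius $\rho>1$ and may transmit in a fraction $b$ of the slots. Packets are dropped independently with an unknown probability $q$. We ask what the sensor must store to match the threshold policy that is optimal for known $q$. The maximum likelihood plug-in rule has infinite expected average error if $q\rho^{2(1-b)/b}>1$, while a longer warm-up makes it optimal whenever $q\rho^2<1$. No time-invariant finite-state scheduler can do the same: if it respects the budget on every channel, it is unstable once $q\rho^{2/b}\ge1$, and this condition is sharp. We then impose the budget only on a compact interval of stabilizable channels and study the minimax excess error with $S$ memory states, randomization and a sleep timer being free. Call a channel a corner if its optimal policy is deterministic, and assume that the endpoints are not corners. The excess is $e^{-\Theta(S)}$ if the interval has no corner. Otherwise it is asymptotic to a constant over $S$, and we identify the constant by a variational formula. Schedulers that spend the budget exactly cannot attain it.

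## I. Introduction

A wireless sensor has little energy and little memory, and it seldom knows the quality of its link in advance. It must therefore learn when to transmit while keeping to a communication budget. If the monitored process is unstable, the estimation error grows exponentially between deliveries, so even rare scheduling mistakes can dominate the expected cost.

For a known packet-dropping channel, threshold policies are optimal [1]–[3]. Wu, Ren, Jia, Johansson and Shi [1] gave the optimal policy under a rate constraint in closed form and showed that it uses the whole budget. For an unknown channel, they substituted the empirical success rate into their formula and proved almost sure convergence. This rule needs only two counters, but both grow without bound.

This paper asks whether the unbounded counters are necessary, and whether they suffice when performance is measured in expectation. Let $q$ be the drop probability, $b$ the budget and $\rho>1$ the spectral radius. Our contributions are the following.

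1. We locate the stability threshold of the plug-in rule (Theorem 1). As initialized in [1], the rule can have infinite expected error on a stabilizable channel. A warm-up of $\lceil(1-b)/b\rceil$ successes makes it optimal on every stabilizable channel.
2. We prove that finite memory rules out any such repair (Theorem 2). A time-invariant finite-state scheduler that respects the budget on all channels needs $q\rho^{2/b}<1$ for stability, instead of $q\rho^2<1$. The same holds if it spends the budget exactly on some interval of channels, however short.
3. We determine the minimax excess error of $S$-state schedulers on a compact interval of stabilizable channels whose endpoints are not corners (Theorems 3 and 4). With corners, we obtain the exact leading constant in variational form. Attaining it requires leaving part of the budget unused. Without corners, the excess is exponentially small but positive.

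Earlier work on learning to schedule does not limit the learner's memory. It includes reinforcement learning under a rate constraint [3], stabilizing bandit algorithms for channel selection [4], and bounded regret for priced transmissions with a capped age [5].

Finite-memory inference goes back to Hellman and Cover [6], whose birth–death machines we adapt; see [7] for a survey. Our lower bounds start from the Markov chain tree theorem, following Leighton and Rivest [8]. They also use the idea, found in Jain and Tyagi [9], that only part of the memory is effective near a given parameter. Those problems have no resource constraint and no dynamics to stabilize.

A third line of work controls a queue or a battery [10]–[12]. Our debt counter is a randomized version of a virtual queue [10], and the contrast between corners and linear pieces of a cost curve is known from power–delay tradeoffs [12]. The converses in that literature concern a buffer that is part of the model. Our model has no buffer, and one state is optimal if the channel is known. The loss comes entirely from channel uncertainty, and our converses hold for every finite-state machine.

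Section II sets up the problem and Section III decomposes the cost for a known channel. Section IV contains the main results, Section V evaluates them on an example, and Section VI concludes. The appendix contains the proofs.

*Notations:* We write $t^+=\max\{t,0\}$, and $\delta_t$ is the unit mass at $t$. For a measure $\mu$ on $[0,1]$, $\hat\mu(h)=\int e^{ht}\mu(dt)$ and $\|\mu\|=\hat\mu(0)$. Estimates in $S$ are uniform over the channel interval.

## II. Problem Setup

### A. System Model

We use the model of [1]:
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k).$$
The noises are independent, white and Gaussian, with covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The pair $(A,C)$ is detectable and $(A,\sqrt{\Sigma_w})$ is stabilizable. Throughout, $\rho=\rho(A)>1$. The sensor runs a steady-state Kalman filter with error covariance $\overline P$.

In slot $k$, the sensor either attempts a transmission, $a(k)=1$, or idles, $a(k)=0$. Attempts succeed independently with probability $p\in(0,1)$, called $r_s$ in [1], and the sensor learns each outcome. The age starts at $\tau(0)=0$. It returns to $0$ after a success and otherwise increases by one. A *cycle* runs from age $0$ through the next success.

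At age $\tau$, the remote estimation error is $c(\tau)=\operatorname{Tr}P(\tau)$, where $P(0)=\overline P$ and $P(\tau+1)=AP(\tau)A^\top+\Sigma_w$. For some $c_0>0$ and every $\sigma>\rho^2$,
$$c(\tau+1)-c(\tau)\ge c_0\rho^{2\tau},\qquad c(\tau)=O(\sigma^\tau).\tag{1}$$
Indeed, the increment equals $\operatorname{Tr}(A^\tau\Xi(A^\top)^\tau)$ with $\Xi=P(1)-\overline P\succeq0$. A unit left eigenvector $u$ for an eigenvalue of modulus $\rho$ satisfies $u^*\Xi u\ge u^*\Sigma_wu>0$ by stabilizability.

### B. Performance Metrics and Problem Formulation

The average error and the transmission rate are
$$J_e=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}c(\tau(k)),\qquad J_r=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}a(k).$$
Fix $b\in(0,1)$. Let $J^\star$ be the least $J_e$ subject to $J_r\le b$ when $p$ is known. We write
$$q=1-p,\qquad z=q/p,\qquad \beta=(1-b)/b.$$
The budget thus requires $\beta$ idle slots per attempt on average.

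An *$S$-state scheduler* has at most $S$ memory states and a fixed initial state. After an attempt in state $m$ with outcome $\eta\in\{0,1\}$, it draws a new state and an integer $d\ge0$, idles for $d$ slots, and attempts again. The joint law of the draw depends only on $(m,\eta)$, and $d$ has finite mean. For real $d\ge0$, "sleeping $d$" means idling $\lfloor d\rfloor$ or $\lfloor d\rfloor+1$ slots, with mean $d$.

**Remark 1.** The timer and the randomization are free, so every threshold policy has $S=1$ and $S$ measures only the memory spent on learning. The model covers time-invariant implementations with finitely many finite-precision registers and a maximal gap between attempts. It excludes access to an unbounded clock or age register.

Let $I=[\underline p,\overline p]$. Whenever $I$ appears, we assume
$$0<\underline p<\overline p<1,\qquad(1-\underline p)\rho^2<1,\qquad \beta/\underline p,\ \beta/\overline p\notin\mathbb N.\tag{2}$$

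**Problem 1 (Constrained communication).** Find
$$\mathcal E(S)=\inf\ \sup_{p\in I}\,(J_e-J^\star),$$
where the infimum is over $S$-state schedulers with $J_r\le b$ on $I$.

**Problem 2 (Exact budget).** Find the same quantity, denoted $\mathcal E^=(S)$, under the constraint $J_r=b$ on $I$.

## III. Scheduling Cost with Known Channel Condition

Let $q\rho^2<1$. By [1, Theorem 2 and Corollary 1], $J^\star$ is attained by sleeping $\beta/p$ after each success and retransmitting at once after each failure. This policy is deterministic exactly when $\beta/p$ is an integer, and we then call $p$ a *corner*.

To price deviations from this policy, define
$$\phi_\tau=p\sum_{n\ge0}q^nc(\tau+1+n)\quad(\tau\ge-1),\qquad \Delta_j=\phi_j-\phi_{j-1}>0,$$
$$\lambda_\theta=\phi_\theta-\phi_{-1}+p\sum_{0\le\tau<\theta}(\phi_\theta-\phi_\tau)>0\quad(\theta\ge0).$$
These are smooth functions of $p$, and
$$\lambda_j-\lambda_{j-1}=(1+jp)\Delta_j.\tag{3}$$

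For a finite-state scheduler, let $\iota_\tau$ be the long-run expected fraction of slots that are idle and have age $\tau$. Each age occurs at most once per cycle, so $\iota_\tau\le pJ_r$.

**Lemma 1.** Let $q\rho^2<1$ and let the integer $\theta\ge0$ satisfy $\theta\le\beta/p\le\theta+1$. Every finite-state scheduler satisfies
$$J_e-J^\star\ge\lambda_\theta(b-J_r)+R_\theta,\tag{4}$$
where
$$R_\theta=\sum_{\tau>\theta}(\phi_\tau-\phi_\theta)\iota_\tau+\sum_{0\le\tau<\theta}(\phi_\theta-\phi_\tau)(pJ_r-\iota_\tau).$$
Equality holds if, from every memory state, the expected sum of $\phi_\tau$ over the idle slots of a cycle is finite.

Relative to a threshold $j$, the amounts of oversleeping and undersleeping are
$$X_j=\sum_{\tau\ge j}\iota_\tau,\qquad Y_j=\sum_{0\le\tau<j}(pJ_r-\iota_\tau).$$
Put $z_j=j/\beta-1$ and $g_j=(1-b)(z-z_j)/(1+z)$.

**Corollary 1.** For every finite-state scheduler and every $p\in(0,1)$,
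$$X_j-Y_j=g_j+(1+jp)(b-J_r).\tag{5}$$
If $q\rho^2<1$, $j\ge1$ and $|\beta/p-j|\le1$, then
$$J_e-J^\star\ge\frac{\lambda_jX_j-\lambda_{j-1}Y_j-\max\{\lambda_jg_j,\lambda_{j-1}g_j\}}{1+jp}.\tag{6}$$

## IV. Scheduling with Uncertain Channel Condition

### A. Parameter Learning with Unbounded Counters

The *plug-in rule with warm-up $n_0\ge1$* transmits in every slot until it has $n_0$ successes. Afterwards, it idles at age $\tau$ with probability $\min\{1,(\beta/\hat p-\tau)^+\}$, where $\hat p$ is the current fraction of successful attempts. The case $n_0=1$ is the rule of [1].

**Theorem 1.** Let $\zeta=\max\{1,\beta/n_0\}$. The plug-in rule has $J_r=b$ for every $p\in(0,1)$, and
$$J_e=\begin{cases}J^\star,&q\rho^{2\zeta}<1,\\ \infty,&q\rho^{2\zeta}>1.\end{cases}$$
In particular, it is optimal whenever $n_0\ge\beta$ and $q\rho^2<1$.

**Remark 2.** This is consistent with the almost sure convergence in [1, Theorem 5]. For $n_0=1$, an initial run of $n$ losses has probability $q^n$ and triggers a sleep of about $\beta n$ slots. That sleep is invisible in the sample average, but its cost is at least of order $\rho^{2\beta n}$.

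### B. Stability with Finite Memory

Our converses rest on the following representation, which needs no irreducibility.

**Lemma 2.** Fix an $S$-state scheduler and an integer $L\ge1$. There is a nonzero polynomial $Z(z)$ such that $Z$, $X_jZ$ and $Y_jZ$, for $0\le j\le L$, are polynomials on $z>0$ with nonnegative coefficients and degree at most $S+L$.

**Theorem 2.** Suppose that a finite-state scheduler has $J_r\le b$ for all $p\in(0,1)$, or has $J_r=b$ for infinitely many $p$. Then
$$J_e=\infty\quad\text{whenever}\quad q\rho^{2/b}\ge1.$$
Conversely, if $(1-\underline p)\rho^{2/b}<1$, some finite-state scheduler has $J_r=b$ for all $p\in(0,1)$ and finite $J_e$ on $I$.

For integer $1/b$, this is the stability condition of periodic transmission. Under the hypotheses of Theorem 2, acknowledgments therefore do not enlarge the stability region.

### C. Counter-Based Schedulers

Let $\underline\theta=\lfloor\beta/\overline p\rfloor$, $\overline\theta=\lfloor\beta/\underline p\rfloor$ and $L=\overline\theta+1$. The corners in $I$ are $p_j=\beta/j$ for
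$$j\in\mathcal J=\{\underline\theta+1,\dots,\overline\theta\}.$$
At $p_j$ we have $z=z_j$, and we write $q_j=1-p_j$.

**Staircase.** Take states $0,\dots,N$ with nondecreasing labels $d_m$. State $0$ has $d_0=\beta$. For each integer $i>\beta$ with $\underline\theta\le i\le L$, there follows a *block* of $n_i\ge\ell$ states with label $i$. Set $\alpha_0=1$ and $\alpha_m=\alpha_{m-1}/z_{d_m}$, and let $\pi_m\propto\alpha_mz^m$ be a probability vector. With $\pi_{-1}=0$,
$$(d_m-\beta)\pi_m=\beta z\,\pi_{m-1},\qquad0\le m\le N.\tag{7}$$

Let $\theta=\lfloor\beta/p\rfloor$. The penalty for a sleep $d$ is $\psi(d)$, the continuous function that vanishes on $[\theta,\theta+1]$ and has slope $\phi_\tau-\phi_\theta$ on $[\tau,\tau+1]$. Put
$$h_j=n_j\ln(z/z_j),\qquad H(h)=\frac{|h|}{e^{|h|}-1},\qquad H(0)=1.$$

**Lemma 3.** There is $\gamma>0$, independent of the block sizes, such that on $I$ we have $\pi_m\le e^{-\gamma\ell}$ for $m\ge N-\ell/2$. Moreover,
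$$\sum_m\pi_md_m=\beta/p-\beta z\pi_N,\tag{8}$$
$$\sum_m\pi_m\psi(d_m)\le\sum_{j\in\mathcal J}\frac{\beta z_j\Delta_j}{n_j}H(h_j)+O(Ne^{-\gamma\ell}).\tag{9}$$

**Debt counter.** Fix an integer $B\ge1$, append states $N+1,\dots,N+B-1$, and start in state $0$. The rules are as follows.

- After a success in $m\le N$, sleep $d_m$ and move down with probability $(d_m-\beta)/L$.
- After a failure in $m<N$, do not sleep, and move up with probability $\beta/L$.
- After a failure in $N+i$ with $0\le i<B-1$, do not sleep, and move up.
- After a failure in $N+i$ with $i=B-1$, or a success in $N+i$ with $i\ge1$, sleep $(i+1)\beta$ and return to $N$.

**Lemma 4.** The debt counter has $J_r=b$ for every $p\in(0,1)$. If $(1-\underline p)\rho^{2/b}<1$, there are $B$ and $\gamma>0$, independent of the block sizes, such that on $I$
$$J_e-J^\star\le bp\sum_m\pi_m\psi(d_m)+O(e^{-\gamma\ell}).$$

### D. Minimax Excess Error

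Near a corner, Problem 1 reduces to an extremal problem with one parameter $\omega\in(0,1)$. Take finite nonnegative measures $\mu_0\ne0,\mu_1,\mu_2$ on $[0,1]$, and put $X=\hat\mu_1/\hat\mu_0$ and $Y=\hat\mu_2/\hat\mu_0$. Call the triple *admissible* if $X(h)-Y(h)\ge h$ for all real $h$. Its loss is
$$V(h)=\frac{X(h)-\omega Y(h)-\max\{h,\omega h\}}{1-\omega}.$$
These are rescaled forms of (5) and (6). Define
$$\Psi(\omega)=\inf_{\text{admissible triples}}\ \sup_{h\in\mathbb R}V(h).$$

**Lemma 5.** With $\xi=\min\{1,\ln(1/\omega)\}$,
$$\frac1e\le\frac{\xi e^{-\xi}}{1-\omega}\le\Psi(\omega)<1.$$

For $j\in\mathcal J$, define
$$K_j=(1-b)q_j\Delta_j(p_j),\qquad\omega_j=\lambda_{j-1}(p_j)/\lambda_j(p_j).$$

**Theorem 3 (Interval with corners).** Assume (2) and $\mathcal J\neq\emptyset$. Then
$$\lim_{S\to\infty}S\,\mathcal E(S)=\sum_{j\in\mathcal J}K_j\Psi(\omega_j).$$
If $(1-\underline p)\rho^{2/b}<1$, then
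$$\lim_{S\to\infty}S\,\mathcal E^=(S)=\sum_{j\in\mathcal J}K_j,$$
and debt counters attain this limit. Otherwise $\mathcal E^=(S)=\infty$ for every $S$.

**Theorem 4 (Interval without corners).** Assume (2) and $\mathcal J=\emptyset$. There are $\gamma_1,\gamma_2>0$ such that
$$e^{-\gamma_1S}\le\mathcal E(S)\le e^{-\gamma_2S}$$
for all large $S$. The same holds for $\mathcal E^=(S)$ if $(1-\underline p)\rho^{2/b}<1$.

**Remark 3.** For a known channel, an optimal policy exhausts the budget [1, Lemma 5]. Since $\Psi<1$, insisting on this property is strictly suboptimal for large finite $S$ when $I$ has a corner. The constants add because different corners need essentially disjoint ranges of degrees in Lemma 2.

## V. Numerical Example

The example in [1] has $\rho=1.2$, $p=0.7$ and $b=0.4$, which satisfies the stability conditions of Theorems 1 and 2. Smaller budgets change the picture. For $b\le0.30$, every finite-state scheduler that respects the budget on all channels has $J_e=\infty$. For $b\le0.23$, so does the plug-in rule with $n_0=1$. At $b=0.2$, the quantity $q\rho^{2\zeta}$ is about $1.29$ for $n_0=1$ and $0.62$ for $n_0=2$, so one more warm-up success restores optimality.

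Next take a scalar process with $A=1.2$, scaled so that $c(\tau+1)-c(\tau)=1.44^\tau$. Let $b=0.4$ and $I=[0.65,0.8]$. The only corner is $p_2=0.75$, where $\Delta_2=2.43$, $\lambda_1=4.125$ and $\lambda_2=10.2$. Theorem 3 and Lemma 5 give
$$0.224\le\lim S\,\mathcal E(S)<\lim S\,\mathcal E^=(S)=0.3645.$$

## VI. Conclusion

With a sufficient warm-up, two unbounded counters meet the budget on every channel and are optimal on every stabilizable one. A finite-state scheduler with the same budget guarantee loses part of the stability region. On an interval satisfying (2), the corners determine how much memory a given accuracy requires. We have not found a closed form for $\Psi$, the exact exponent in Theorem 4, or the behavior at equality in Theorem 1. Our results concern long-run averages and do not bound the learning time.

## Appendix

### A. Proof of Lemma 1 and Corollary 1

The frequencies exist by the ergodic theorem for the memory chain; see Appendix C. Put $U(\tau)=\sum_{n\ge0}q^nc(\tau+n)$. Then $U(\tau)=c(\tau)+qU(\tau+1)$ and $\phi_\tau=pU(\tau+1)$. Checking both actions gives
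$$c(\tau(k))=U(\tau(k))-\mathbb E[U(\tau(k+1))\mid\tau(k),a(k)]+a(k)\phi_{-1}+(1-a(k))\phi_{\tau(k)}.$$
Apply this identity to the cost $\min\{c,n\}$, for which $U$ is bounded. Averaging over $k$ and letting $n\to\infty$ yields
$$J_e\ge\phi_{-1}J_r+\sum_{\tau\ge0}\phi_\tau\iota_\tau.\tag{10}$$

For the reverse inequality, sum the identity for $c$ over $k<T$ and discard $-\mathbb EU(\tau(T))\le0$. At most $T$ cycles begin before $T$. Hence the idle slots of age above $n$ contribute to the average at most the largest expected sum of $\phi_\tau$ over such slots in one cycle. Under the finiteness hypothesis this tends to zero with $n$, so (10) is an equality.

Cycles have finite mean length, so the same tail argument with $\phi_\tau$ replaced by $1$ gives $\sum_\tau\iota_\tau=1-J_r$ for every $p$. The right side of (10) therefore equals $\phi_\theta-\lambda_\theta J_r+R_\theta$. The optimal policy has $J_r=b$ and $R_\theta=0$, and subtraction proves the lemma.

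Next, $X_j-Y_j=1-(1+jp)J_r$ and $g_j=1-(1+jp)b$, which gives (5). If $g_j\ge0$, use (4) with $\theta=j$ and $R_j\ge\Delta_jY_j$. Otherwise use $\theta=j-1$ and $R_{j-1}\ge\Delta_jX_j$. Substituting (3) and (5) gives (6). ∎

### B. Proof of Theorem 1

*1) Instability.* Suppose that the first $n_0$ attempts succeed and the following ones fail. After $i\ge n_0$ attempts in total, a further attempt at age $\tau$ requires $\tau>\beta i/n_0-1$. The first $t$ slots after the warm-up thus contain at most $t/\zeta+1$ attempts, and
$$\Pr(\tau(n_0+t)=t)\ge p^{n_0}q^{t/\zeta+1}.$$
By (1), the expected error grows exponentially if $q\rho^{2\zeta}>1$.

*2) Rate.* Let $G_n$ be the number of attempts in cycle $n$ and $M_n$ its length. The $G_n$ are i.i.d. geometric. Write $\bar G_n$ for the average of the first $n$.

Let $n\ge n_0$. If the last idle slot of cycle $n+1$ follows $i$ failures in that cycle, its age is below $\beta\bar G_n+\beta i/n$, and $G_{n+1}-i$ slots remain. Hence
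$$M_{n+1}\le1+\beta\bar G_n+\zeta G_{n+1},\tag{11}$$
which also holds if the cycle has no idle slot. In particular, $(M_n)$ is bounded in $L^2$.

Generate the decisions with one uniform variable for each cycle and age. Using the same variables and the same $G_n$, let $M_n^\star$ be the cycle lengths of the optimal policy. They are i.i.d. with mean $1/(bp)$. The largest value of $|\beta/\hat p-\beta/p|$ during cycle $n$ tends to zero in probability. Thus $\Pr(M_n\ne M_n^\star)\to0$, and so $\mathbb E|M_n-M_n^\star|\to0$.

It follows that $n^{-1}\sum_{i\le n}M_i\to1/(bp)$ in probability. The number of cycles before $T$, divided by $T$, then tends to $bp$, and the fraction of slots with an attempt tends to $b$. Bounded convergence gives $J_r=b$.

*3) Optimality.* Choose $\sigma>\rho^2$ with $q\sigma^\zeta<1$. For $n\ge n_0$, Jensen's inequality gives
$$\mathbb E\sigma^{\beta\bar G_n}=(\mathbb E\sigma^{\beta G_1/n})^n\le(\mathbb E\sigma^{\zeta G_1})^{n_0}<\infty.$$
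By (11) and independence, $\sup_n\mathbb E\sigma^{M_n}<\infty$. By (1), the cycle costs $\Gamma_n=\sum_{\tau<M_n}c(\tau)$ are then bounded in $L^{1+\epsilon}$ for some $\epsilon>0$.

Consequently $\mathbb E|\Gamma_n-\Gamma_n^\star|\to0$, where $\Gamma_n^\star$ is the cost of the coupled optimal cycle. Since partial sums of cycle costs are monotone, $T^{-1}\sum_{k<T}c(\tau(k))$ tends in probability to $bp\,\mathbb E\Gamma_1^\star=J^\star$. It is at most $T^{-1}\sum_{n\le T}\Gamma_n$, which is bounded in $L^{1+\epsilon}$, so the expectations converge too. ∎

### C. Proof of Lemma 2

At attempts, the memory is a Markov chain with matrix $(\Pi_1+z\Pi_0)/(1+z)$, where $\Pi_\eta$ is the transition matrix given outcome $\eta$. Its closed classes $\mathcal C_i$ and its transient set $\mathcal T$ do not depend on $z>0$.

We use two standard formulas [13, Ch. 6, §3], [8], in which the weight of a graph is the product of its transition probabilities.

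- In a closed class, the stationary probability of $m$ is proportional to the total weight of the spanning trees directed toward $m$.
- The probability of absorption in $\mathcal C_i$ is proportional to the total weight of the forests rooted at the recurrent states in which the initial state leads to $\mathcal C_i$.

Call a polynomial *positive* if its coefficients are nonnegative. The stationary law of $\mathcal C_i$ is then $t_m/\sum_{m'\in\mathcal C_i}t_{m'}$, with positive polynomials $t_m$ of degree below $|\mathcal C_i|$. The absorption probabilities are $f_i/f$, with positive polynomials of degree at most $|\mathcal T|$.

Let $\bar d_{m,\eta}$ be the mean sleep given $(m,\eta)$. In $\mathcal C_i$, the mean number of slots per attempt is $l_i/((1+z)\sum_mt_m)$, where
$$l_i=\sum_{m\in\mathcal C_i}t_m\big[1+\bar d_{m,1}+z(1+\bar d_{m,0})\big],\qquad\deg l_i\le|\mathcal C_i|.$$

Consider a nonnegative integrable reward determined by the outcomes and sleeps of $L+1$ consecutive attempts. Conditioning on the first state and the outcomes shows that its stationary mean is $W_i/((1+z)^{L+1}\sum_mt_m)$ for a positive polynomial $W_i$. By the ergodic theorem, its long-run average per slot has expectation
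$$\sum_i\frac{f_i}{f}\cdot\frac{W_i}{(1+z)^Ll_i}.$$
This is a positive polynomial divided by $Z=(1+z)^Lf\prod_il_i$, and $\deg Z\le S+L$.

For $X_j$, the reward counts the slots of age at least $j$ in the last sleep of the window. If the window contains a success, it determines these ages. Otherwise they all exceed $L$.

For $Y_j$, the reward is zero unless the first attempt succeeds. In that case it is $j$ minus the number of idle slots of age below $j$ in the new cycle, which the window determines.

Finally, $X_j\le1$ and $Y_j\le j$, so the numerators have degree at most $\deg Z$. ∎

### D. Proof of Theorem 2

By Lemma 2, $J_r=1-X_0$ is rational in $z$. If it equals $b$ infinitely often, it equals $b$ everywhere. We may therefore assume $J_r\le b$ for all $p$.

The rate is an average of the rates of the reachable closed classes. Hence one such class has mean sleep per attempt at least $\beta$ along a sequence $p\to0$. Let $\pi^0$ be a limit point of its stationary laws. Then
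$$\pi^0\Pi_0=\pi^0,\qquad\sum_m\pi^0_m\bar d_{m,0}\ge\beta.$$
Start the memory from $\pi^0$, condition on $n$ failures, and let $D_n$ be the total of the $n$ sleeps. Then $\mathbb ED_n\ge n\beta$, so Jensen's inequality gives $\mathbb E\rho^{2(n+D_n)}\ge\rho^{2n/b}$.

Now fix $p$ with $q\rho^{2/b}\ge1$. The stationary law of the class is at least $\epsilon\pi^0$ for some $\epsilon>0$. At an attempt of age $\tau$, let $D_n$ denote the total sleep following the preceding $n$ attempts. As long as these attempts all failed, the numbers $n+D_n$ are distinct integers in $[1,\tau]$. By (1),
$$c(\tau)\ge c_0\rho^{-2}\sum_{n\ge1}\rho^{2(n+D_n)}\,\mathbf 1\{\text{the last $n$ attempts failed}\}.$$
The $n$th term of the sum has stationary mean at least $\epsilon(q\rho^{2/b})^n\ge\epsilon$. Apply the ergodic theorem to the partial sums. On absorption in this class, the average cost per attempt tends to infinity, and attempts have positive frequency. Fatou's lemma gives $J_e=\infty$.

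The converse statement follows from Lemma 4. ∎

### E. Proof of Lemma 3

Summing (7) gives (8). Within block $i$ we have $\pi_m/\pi_{m-1}=z/z_i$. On $I$, this ratio is at most a constant below one for $i=L$ and for $i\ge\theta+2$. It is at least a constant above one for $i=\underline\theta$ and for $i\le\theta-1$, whenever these blocks exist. Therefore $\pi_m\le e^{-\gamma\ell}$ in each of the following cases:

- $m\ge N-\ell/2$;
- $m=0$ and $\underline\theta>\beta$;
- $d_m\notin[\theta-1,\theta+2]$.

For $d\in[\theta-1,\theta+2]$,
$$\psi(d)=\Delta_\theta(\theta-d)^++\Delta_{\theta+1}(d-\theta-1)^+.$$
If $\theta=\underline\theta$, the first term involves only state $0$, and only when $\underline\theta>\beta$, so it is negligible. If $\theta=\overline\theta$, the second term vanishes.

In the remaining cases the terms belong to corners $j\in\mathcal J$. Let $m_0$ be the state just below block $j$, and let $m_1=m_0+n_j$. For $j=\theta$ we have $z\ge z_j$, and (7) gives
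$$\sum_{m\le m_0}\pi_m(j-d_m)=\beta\sum_{m\le m_0}(z_j\pi_m-z\pi_{m-1})\le\beta z_j\pi_{m_0}.$$
For $j=\theta+1$ we have $z\le z_j$, and
$$\sum_{m>m_1}\pi_m(d_m-j)=\beta\sum_{m>m_1}(z\pi_{m-1}-z_j\pi_m)\le\beta z_j\pi_{m_1}.$$
The sequence $\pi_{m_0},\dots,\pi_{m_1}$ is geometric with sum at most one. In both cases the probability on the right is therefore at most
$$\Big(\sum_{i=1}^{n_j}e^{i|h_j|/n_j}\Big)^{-1}\le\frac{H(h_j)}{n_j}.$$
This proves (9). ∎

### F. Proof of Lemma 4

Assign debt $Lm$ to state $m\le N$ and debt $LN+i\beta$ to state $N+i$. Under each of the four rules, the expected sleep plus the expected change of debt equals $\beta$. The chain is irreducible, so the mean sleep per attempt is $\beta$ and $J_r=b$.

For $1\le m\le N$, the balance equation across the cut between $m-1$ and $m$ is (7). Hence state $m\le N$ has stationary probability at most $\pi_m$, and each appended state has probability at most $\pi_N$.

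In $R_\theta$, each sleep $d$ after a success contributes $\psi(d)$, and each idle slot after a failure contributes $\phi_\tau-\phi_\theta\le\phi_\tau$. Thus
$$R_\theta\le bp\sum_m\pi_m\psi(d_m)+O(\pi_N)+\Omega,$$
where $\Omega$ is the per-slot average of $\phi_\tau$ over sleeps that follow failures.

Choose $\sigma>\rho^2$ and $B$ such that $\chi=(1-\underline p)\sigma^{1/b+1/B}<1$. Then $\phi_\tau=O(\sigma^\tau)$ on $I$. Every cycle makes its first attempt in some state $m\le N$, and such cycles have frequency at most $\pi_m$. At least $N-m$ failures are needed before a failure triggers a sleep. Each such sleep lasts at most $B\beta+1$ slots and requires $B$ further failures.

After $t$ failures and the ensuing sleep, the age is therefore at most $t(1/b+1/B)+O(1)$. The expected contribution of the cycle is $O(\sum_{t\ge N-m}\chi^t)$. This verifies the equality condition of Lemma 1. It also gives $\Omega=O(\sum_m\pi_m\chi^{N-m})$, which is exponentially small in $\ell$ by Lemma 3. ∎

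### G. Proof of Lemma 5

Normalize $\|\mu_0\|=1$. Admissibility at $h=\xi$ implies $e^\xi\|\mu_1\|-\|\mu_2\|\ge\xi$. Since $\omega\le e^{-\xi}$,
$$(1-\omega)V(0)=\|\mu_1\|-\omega\|\mu_2\|\ge\xi e^{-\xi}.$$
If $\xi=1$, the resulting bound on $V(0)$ exceeds $1/e$. Otherwise it equals $H(\xi)\ge1/(e-1)$.

For the upper bound we combine two triples. The first is $(\mathrm{Leb},\delta_1,\delta_0)$, with $\mathrm{Leb}$ the Lebesgue measure. It has $X-Y=h$ and loss $H(h)$. The second is
$$\big(\delta_t,\ l^{-1}e^{-\xi}\delta_{1-t},\ l^{-1}(1-\xi)\delta_t\big),\qquad l=1-2t.$$
It is admissible because $e^{lh-\xi}\ge1+lh-\xi$. Its loss at zero is $\xi e^{-\xi}/(l(1-\omega))$, which is below one for small $t>0$. Fix such a $t$, and choose $h_0>0$ so that this loss stays below one on $[-h_0,h_0]$.

Add $\epsilon$ times the second triple to the first. The sum is admissible, and its loss is a convex combination of the two losses, with weights proportional to $\int_0^1e^{hs}ds$ and $\epsilon e^{th}$. On $[-h_0,h_0]$ its maximum is below one. Elsewhere it is at most
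$$H(h_0)+O\!\left(\epsilon\,\frac{(1+|h|)\max\{e^{th},e^{(1-t)h}\}}{\int_0^1e^{hs}ds}\right)=H(h_0)+O(\epsilon),$$
uniformly in $h$. For small $\epsilon$ this is below one. ∎

### H. Proof of Theorem 3

If $(1-\underline p)\rho^{2/b}\ge1$, Theorem 2 gives $\mathcal E^=(S)=\infty$. We prove the two limits.

*1) Lower bounds.* Consider feasible schedulers along a sequence $S\to\infty$, with worst-case excess $E_S$ and $SE_S\to E<\infty$. Take $Z$ from Lemma 2. The function $\Lambda(u)=\ln Z(e^u)$ is convex, with $0\le\Lambda'\le S+L$.

Put $u_j=\ln z_j$, and fix $\epsilon>0$ so that the intervals $[u_j-\epsilon,u_j+\epsilon]$ are disjoint. Define
$$m_j^\pm=\Lambda'(u_j\pm\epsilon)\pm\sqrt S,\qquad s_j=m_j^+-m_j^-.$$
Monotonicity of $\Lambda'$ gives
$$s_j\ge2\sqrt S,\qquad\sum_{j\in\mathcal J}s_j\le S+O(\sqrt S).\tag{12}$$

We show that only degrees in $[m_j^-,m_j^+]$ matter near corner $j$. Let $W=\sum_mW_mz^m$ be one of $Z$, $X_jZ$ and $Y_jZ$, so that $W\le LZ$ on $z>0$. For $|u-u_j|\le\epsilon/2$ and $t=u_j+\epsilon-u$,
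$$\sum_{m>m_j^+}W_me^{mu}\le e^{-tm_j^+}W(e^{u+t})\le Le^{-t\sqrt S}Z(e^u)\le Le^{-\epsilon\sqrt S/2}Z(e^u).\tag{13}$$
The middle step uses $\Lambda(u+t)-\Lambda(u)\le t\Lambda'(u_j+\epsilon)$. Comparison with $u_j-\epsilon$ gives the same bound for $m<m_j^-$.

For $m\in[m_j^-,m_j^+]$, place mass $W_mz_j^m/Z(z_j)$ at $(m-m_j^-)/s_j$. The three choices of $W$ give three measures on $[0,1]$. Multiply the last two by $s_j/((1-b)q_j)$.

By (13), the mass of the first measure tends to one. At $p_j$, (5) and (6) give $Y_j\le X_j\le E_S/\Delta_j$, so the other two masses are bounded. Pass to a subsequence along which, for every $j$, the measures converge weakly to a triple $(\mu_0,\mu_1,\mu_2)$ and $s_j/S\to t_j$. By (12), $\sum_jt_j\le1$.

Fix $h\in\mathbb R$ and take $z=z_je^{h/s_j}$, which corresponds to a channel in $I$ for large $S$. By (13) and weak convergence,
$$\frac{s_j}{(1-b)q_j}\,(X_j,Y_j,g_j)\longrightarrow(X(h),Y(h),h).$$
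By (5), the limit triple is admissible. Multiply (6) by $s_j$, and use (3) and $1+jp_j=1/b$. This gives $t_jE\ge K_jV(h)$, where the loss has parameter $\omega_j$. Taking the supremum over $h$ and summing over $j$ yields $E\ge\sum_jK_j\Psi(\omega_j)$.

Under the exact budget, (5) gives $\hat\mu_1-\hat\mu_2=h\hat\mu_0$. Its value and derivative at zero give $\|\mu_1\|=\|\mu_2\|$ and $\int t\,d\mu_1-\int t\,d\mu_2=1$. Hence $V(0)=\|\mu_1\|\ge1$, and $E\ge\sum_jK_j$.

*2) Upper bound for Problem 2.* Let $V_j>0$ be constants and put $\bar K=\sum_jK_jV_j$. Give each block outside $\mathcal J$ exactly $\ell=\lceil\sqrt S\rceil$ states, and set
$$n_j=\lfloor(S-3\ell)K_jV_j/\bar K\rfloor,\qquad j\in\mathcal J.$$
For large $S$, at most $S$ states are used, including the appended ones.

For each channel, at most one corner has $|h_j|\le S^{1/4}$. For that corner $p=p_j+o(1)$, and for the others $H(h_j)=o(1)$. Since $bp_j\beta z_j=(1-b)q_j$, inequality (9) becomes
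$$bp\sum_m\pi_m\psi(d_m)\le\frac{\bar K}{S}\max_{j\in\mathcal J}\frac{H(h_j)}{V_j}+o(1/S).\tag{14}$$
Take $V_j=1$. As $H\le1$, Lemma 4 gives the claimed bound on $\mathcal E^=(S)$.

*3) Birth–death schedulers.* Give each state $m\in\{0,\dots,N\}$ a weight $\tilde\alpha_m>0$ and a sleep law on $\{0,\dots,L\}$. After a failure, do not sleep, and move up with probability $\min\{1,\tilde\alpha_{m+1}/\tilde\alpha_m\}$. After a success, draw a sleep from the law of state $m$, and move down with probability $\min\{1,\tilde\alpha_{m-1}/\tilde\alpha_m\}$. Moves out of range are suppressed.

By detailed balance, the stationary law is proportional to $\tilde\alpha_mz^m$. Let $\nu$ be the resulting mixture of sleep laws, and define the affine functionals
$$D(\nu)=\mathbb E_\nu d-\beta/p,\qquad F(\nu)=bp\big[b\lambda_\theta D(\nu)+\mathbb E_\nu\psi(d)\big].$$
Here $J_r=1/(1+p\mathbb E_\nu d)$, so $b-J_r=bpJ_rD(\nu)$. Lemma 1 holds with equality and gives $J_e-J^\star=(J_r/b)F(\nu)$.

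Suppose that $D(\nu)\ge-\epsilon$ on $I$, where $0\le\epsilon\le1$. Adding one idle slot with probability $\epsilon$ after each success makes the scheduler feasible, with
$$J_e-J^\star\le F(\nu)+O(\epsilon).\tag{15}$$

*4) Upper bound for Problem 1.* For each $j$, choose an admissible triple whose maximal loss $V_j$ is arbitrarily close to $\Psi(\omega_j)$. We may take it to be supported in $[t_0,1-t_0]$ for some $t_0>0$. Indeed, put $l=1-2t_0$, push the measures forward by $t\mapsto t_0+lt$, and divide $\mu_1$ and $\mu_2$ by $l$. This preserves admissibility and divides the maximal loss by $l$. Admissibility and $V\le V_j$ also imply
$$X(h),\,Y(h)\le V_j+|h|.\tag{16}$$

Start from the staircase of part 2 with these $V_j$, in which state $m$ has weight $\alpha_m$ and sleeps $d_m$. Let $m$ be the $i$th state of block $j\in\mathcal J$, and let $Q=((i-1)/n_j,i/n_j]$. Add to this state the three weights
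$$S\alpha_mn_j\mu_0(Q),\qquad S\alpha_m\beta z_j\mu_1(Q),\qquad S\alpha_m\beta z_j\mu_2(Q),$$
attached to the sleeps $j$, $j+1$ and $j-1$, respectively. Let $\tilde\alpha_m$ be the total weight of the state, and draw its sleep in proportion to the weights.

Then $\nu$ is a mixture of the staircase law $\nu_0$ and one added law $\nu_j$ per corner. By Lemma 3, $-o(1/S)\le D(\nu_0)\le0$, so $F(\nu_0)$ is bounded by the right side of (14). Along block $j$, the quantity $\alpha_mz^m$ is proportional to $e^{h_ji/n_j}$. We use this in three estimates.

(a) Suppose that $|h_j|>S^{1/4}$. The added weights stay away from both ends of the block, so the mixture weight of $\nu_j$ is $O(S^2e^{-t_0S^{1/4}/2})=o(1/S)$. Since $D$ and $F$ are bounded, this component is negligible.

(b) Suppose that $|h_j|\le S^{1/4}$. Discretization changes each transform by a factor $1+O(|h_j|/n_j)$. With (16), we get
$$\big(\nu_j\{j+1\},\ \nu_j\{j-1\},\ \beta/p-j\big)=\frac{\beta z_j}{n_j}\big(X(h_j),Y(h_j),h_j\big)+O(S^{-3/2}).$$
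Admissibility gives $D(\nu_j)\ge-o(1/S)$. The mean penalty $\mathbb E_{\nu_j}\psi$ equals $\Delta_j\nu_j\{j-1\}$ if $h_j\ge0$, and $\Delta_j\nu_j\{j+1\}$ otherwise. Using (3) and smoothness in $p$,
$$F(\nu_j)=\frac{K_jV(h_j)}{n_j}+o(1/S)\le\frac{\bar K}{S}+o(1/S).$$

(c) If all $|h_j|\ge2$, then $H(h_j)\le H(2)<1/e\le V_j$, so $F(\nu_0)\le\bar K/S+o(1/S)$. Suppose instead that $|h_j|<2$ for some $j$. All values $\alpha_mz^m$ in block $j$ are then within a factor $e^2$ of the maximum over the staircase. The mass of $\nu_0$ is at most $S$ times that maximum, while the mass of $\nu_j$ is at least a constant times $S^2$ times it. Thus $\nu_0$ has mixture weight $O(1/S)$ and contributes $O(S^{-2})$ to $F(\nu)$.

Together, these estimates give $D(\nu)\ge-o(1/S)$ and $F(\nu)\le\bar K/S+o(1/S)$, uniformly on $I$. By (15), $\limsup S\,\mathcal E(S)\le\bar K$. Letting $V_j\to\Psi(\omega_j)$ completes the proof. ∎

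### I. Proof of Theorem 4

The staircase has at most two blocks. Give each of them $\ell=\lfloor S/3\rfloor$ states. Lemma 3 and (15) give the upper bound for $\mathcal E$, and Lemmas 3 and 4 give it for $\mathcal E^=$.

Since $\mathcal E\le\mathcal E^=$, it remains to bound $\mathcal E$ from below. Take a feasible scheduler with worst-case excess $E$. The integer $\theta=L-1$ is constant on $I$, so Lemma 1 gives $X_L=O(E)$ and $0\le b-J_r=O(E)$ there.

Let $\bar z<z_L$ be the largest value of $z$ on $I$. By Lemma 2,
$$W=(1+z)(X_L-Y_L-g_L)Z$$
is a polynomial of degree at most $S+L+1$. By (5), $|W|=O(E)Z(\bar z)$ on $I$.

Chebyshev's growth inequality [14] states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, is bounded by $(2|t|)^n$ at every real $t$ with $|t|\ge1$. At $z^\circ=2z_L$ it gives $|W(z^\circ)|\le e^{O(S)}E\,Z(\bar z)$. Nonnegativity of the coefficients gives
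$$(X_LZ)(z^\circ)\le(z^\circ/\bar z)^{S+L}(X_LZ)(\bar z),\qquad Z(z^\circ)\ge Z(\bar z).$$
Since $Y_L\ge0$,
$$g_L(z^\circ)\le X_L(z^\circ)+\frac{|W(z^\circ)|}{Z(z^\circ)}\le e^{O(S)}E.$$
The left side is a positive constant, so $E\ge e^{-O(S)}$. ∎
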